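# Faster Scheduling of I/O Efficient Jobs in the Congested Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to run $t=\operatorname{poly} n$ jobs, each lasting $\operatorname{poly} n$ rounds, concurrently in the $\mathsf{CLIQUE}$ model. Let $\mathsf{dilation}$ be the length of the longest job, and let the global congestion $\mathsf{GC}$ be the total number of messages divided by $n^2$. For jobs with $O(n\log n)$ bits of input and output per node, Censor-Hillel, Maus and Polosukhin gave a randomized scheduler that takes $O(t+\mathsf{GC}+\mathsf{dilation}\cdot\log n)$ rounds with high probability. Under the same assumptions, we improve this to
$$O(t+\mathsf{GC}+\mathsf{dilation}\cdot\log\log n).$$

When these jobs are deterministic, we also schedule them deterministically in $O((t+\mathsf{GC})\log(2t)+\mathsf{dilation})$ rounds. Unlike the earlier deterministic algorithm, ours needs no bound on the memory of a job. Its logarithmic overhead is optimal in the worst case among deterministic black-box schedulers that treat messages as indivisible, provided that $n\ge t^{c_0\log\log t}$ for a constant $c_0$. Both algorithms work without knowing $\mathsf{GC}$, $\mathsf{dilation}$ or the communication patterns.

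## 1 Introduction

A distributed protocol often leaves most of the bandwidth of its network unused, so it is attractive to run many protocols side by side. The difficulty is that the messages of a protocol are discovered only by executing it. A scheduler must therefore balance loads that it cannot predict.

For packets that follow given paths, Leighton, Maggs and Rao [LMR94] proved that a schedule of length $O(\mathsf{congestion}+\mathsf{dilation})$ exists, and that random delays lose only a logarithmic factor in the second term. Ghaffari [Gha15] carried random delays over to general $\mathsf{CONGEST}$ protocols, and showed that a factor of $\log n/\log\log n$ is unavoidable there.

Censor-Hillel, Maus and Polosukhin [CMP21] posed the problem in the $\mathsf{CLIQUE}$ model [LPPP05]. Here each of $t$ *jobs* runs on $n$ virtual *nodes*, and $n$ physical *machines* may divide the simulation of these nodes among themselves. Their two bounds in terms of the global congestion are the following.

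- If the state of every node fits in $M$ words and determines how many messages the node sends and receives in the current round, then $O(\mathsf{GC}+\lceil Mt/n\rceil\cdot\mathsf{dilation})$ rounds suffice deterministically [CMP21, Theorem 3.1]. Such jobs are called *$M$-memory efficient*.
- If every node has $O(n)$ words of input and output, then $O(t+\mathsf{GC}+\mathsf{dilation}\cdot\log n)$ rounds suffice with high probability [CMP21, Theorem 4.1]. Such jobs are called *I/O efficient*.

We know of no later improvement to either bound. This paper reduces the factor that multiplies $\mathsf{dilation}$ in both.

### 1.1 Our Contributions

The algorithms of [CMP21] keep one copy of each node. If this copy is moved in every round, its state is paid for again and again. If it stays at a random machine, every round waits for the fullest bin of a balls-into-bins experiment.

A second copy does not help by itself, since updating both copies overloads machines just as often. We therefore let copies *lag*: an overloaded machine may postpone the messages of a node, as long as another copy of that node is current. Our main task is to ensure that no machine is left with the only current copy of many nodes.

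**Deterministic scheduling.** With $O(\log(2t))$ copies placed according to an expander, the factor on $\mathsf{dilation}$ becomes a constant.

**Theorem 3.1.** *Any $t=\operatorname{poly}n$ deterministic jobs with at most $M=\operatorname{poly}n$ words of input and output per node can be scheduled deterministically in $O\big((\mathsf{GC}+Mt/n)\log(2t)+\mathsf{dilation}\big)$ rounds.*

This covers deterministic $M$-memory efficient jobs, by taking the first state of a node as its input and the last as its output. For $M=n^{3/4}$, $t=n^{1/2}$ and $\mathsf{GC}=\mathsf{dilation}=n^{1/4}$, the bound drops from $O(n^{1/2})$ to $O(n^{1/4}\log n)$. The older bound can be smaller by a factor of $O(\log(2t))$, for instance when $Mt=O(n)$. Running the two algorithms in alternate rounds achieves the minimum.

**Randomized scheduling.** Our main result uses two random copies and reduces the logarithmic factor of [CMP21] exponentially.

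**Theorem 4.1.** *Let $2\le\gamma\le\sqrt{\log\log n}$. Any $t=\operatorname{poly}n$ I/O efficient jobs, deterministic or randomized, can be scheduled by a randomized algorithm that is always correct and, w.h.p., takes*
$$O\Big(t+\gamma\cdot\mathsf{GC}+\mathsf{dilation}\cdot\frac{\log\log n}{\log\gamma}\Big)$$
*rounds. For $\gamma=2$ this is $O(t+\mathsf{GC}+\mathsf{dilation}\cdot\log\log n)$.*

The largest value of $\gamma$ brings the running time within a factor of $O(\log\log n/\log\log\log n)$ of $t+\mathsf{GC}+\mathsf{dilation}$.

**A lower bound.** Both of our algorithms are *black-box schedulers*: they learn communication patterns only by running the jobs, and they run a node by bringing its input and messages, uncoded, to one machine. Section 5 defines this class precisely. Within it, the worst-case overhead of Theorem 3.1 cannot be reduced.

**Theorem 5.1.** *There is a constant $c_0$ such that, for $t\ge c_0$ and $n\ge t^{c_0\log\log t}$, every deterministic black-box scheduler needs $\Omega\big((t+\mathsf{GC}+\mathsf{dilation})\log t\big)$ rounds on some set of $t$ deterministic I/O efficient jobs.*

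For the largest admissible $t$, this overhead is $\Omega(\log n/\log\log n)$. Randomness thus gives black-box schedulers an exponential advantage in overhead.

**Applications.** Section 6 sharpens the bounds that [CMP21] derive for many instances of maximal independent set (MIS) and of pointer jumping.

### 1.2 Related Work

Rebuilding a node from the messages it has received is a standard technique in fault tolerance. Fischer and Gelles [FG26] use it to simulate a single $\mathsf{CLIQUE}$ protocol under crashes, at a cost quadratic in the number of rounds when states are large.

Possibly stale copies placed along an expander go back to the shared-memory simulation of Upfal and Wigderson [UW87]. There a write replaces the whole content of a variable, whereas a copy of a node must catch up on everything it has missed. Online matching in expanders was developed by Feldman, Friedman and Pippenger [FFP88]. Our Lemma 3.4 adapts an idea of Arora, Leighton and Maggs [ALM96] and of Bauwens and Zimand [BZ22], which is to reserve a partner for every vertex that has many occupied neighbors. Our lower bound builds on the strategy, from [UW87, AHMP87], of accessing variables whose current copies lie in few memory modules.

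The $\log\log n$ behavior of two random choices is due to [KLM96, ABKU99]. Our analysis is a weighted form of the witness tree method, as used in [MSS96] and, with deletions, by Cole et al. [CFM+98]. The closest setting we know is that of Agrawal, Kuszmaul, Wang and Zhao [AKWZ24], who route recurring requests to a constant number of fixed replicas. In their setting any replica can serve a request. In ours, a replica that skips a message is unusable until it has read that message.

## 2 Preliminaries

**The $\mathsf{CLIQUE}$ Model.** The machines $p_0,\dots,p_{n-1}$ operate in synchronous rounds. A *word* has $O(\log n)$ bits, and a round carries one word from each machine to each other machine. Local memory and computation are unrestricted. We assume that $n$ is sufficiently large, write $[n]=\{0,\dots,n-1\}$, and take logarithms in base 2. *W.h.p.* means with probability at least $1-n^{-c}$ for any desired constant $c$.

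**Routing and Sorting.** We use two deterministic primitives.

**Claim 2.1** (Lenzen [Len13]). *(a) If every machine is the source and the destination of at most $X$ words, then all words can be delivered in $O(\lceil X/n\rceil)$ rounds. (b) If every machine holds $n$ keys, then in $O(1)$ rounds each $p_i$ can obtain the $i$-th block of $n$ keys in sorted order.*

Lenzen proves (a) for $X=n$. For $X=\operatorname{poly}n$, let $k=\lceil X/n\rceil$. Split the words of each source–destination pair into $k$ equal parts, which are routed in $k$ invocations, and a remainder of fewer than $k$ words, which is sent directly. The machines can find $X$ in $O(1)$ rounds by exchanging counts.

**The Scheduling Problem.** Job $j\in[t]$ is a protocol, known to all machines, on the nodes $v_{i,j}$ for $i\in[n]$. Machine $p_i$ starts with the input of $v_{i,j}$ and must finish with its output. For a randomized job, the outputs must be distributed as in a standalone run. As in [CMP21], every job ends within $\operatorname{poly}n$ rounds, so a message can be tagged with its job, round, sender and recipient. Of the bandwidth restriction we use only that a node sends at most $n$ and receives at most $n$ messages per round.

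Let $m^r$ be the number of messages of all jobs in round $r$. Then $\mathsf{GC}=\sum_r m^r/n^2$, which is called $\mathsf{GlobalCongestion}$ in [CMP21]. For randomized jobs, $\mathsf{GC}$ and $\mathsf{dilation}$ refer to the execution that occurs.

**Concentration bounds.**

**Claim 2.2** ([Hoe63, McD89]). *(a) If $Z$ is a sum of independent variables in $[0,1]$ and $\mathrm E Z\le\nu$, then $\Pr[Z\ge(1+\epsilon)\nu]\le e^{-\epsilon^2\nu/(2+\epsilon)}$ for all $\epsilon>0$. (b) If $Z$ is a function of at most $n$ independent variables, and changing one of them changes $Z$ by at most $y$, then $\Pr[Z\le \mathrm EZ-x]\le e^{-2x^2/(ny^2)}$ for all $x>0$.*

## 3 Deterministic Scheduling

**Theorem 3.1.** *Any $t=\operatorname{poly}n$ deterministic jobs with at most $M=\operatorname{poly}n$ words of input and output per node can be scheduled deterministically in $O\big((\mathsf{GC}+Mt/n)\log(2t)+\mathsf{dilation}\big)$ rounds.*

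A machine is *current* for a node if it knows the node's input and all messages sent to it so far. Such a machine can compute the node's next action.

Each node $v$ gets a set $\Gamma(v)$ of machines, its *homes*, and a message for $v$ is queued for all of them. After each simulated round, we wait only until most machines have emptied their queues. Every node with too many unavailable homes then gets a home of its own, which receives the node's messages directly.

We begin with the choice of homes. For a set $A$ of nodes, write $\Gamma(A)=\bigcup_{v\in A}\Gamma(v)$.

**Claim 3.2** (Choosing the homes). *There are an integer $d=O(\log(2t))$, $d\ge8$, and sets $\Gamma(v)$ of size at most $d$, such that each machine is a home of at most $dt$ nodes, and $|\Gamma(A)|\ge\frac34d|A|$ whenever $|A|\le\kappa:=n/(64d)$.*

**Proof.** Take the least $d\ge8$ with $32e\,dt\cdot2^{1-d/4}\le1/4$. For each job $j$, draw $d$ independent uniform permutations of $[n]$, and let the images of $i$ be the homes of $v_{i,j}$. The two upper bounds are immediate.

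Fix $A$ of size $a\le\kappa$ and expose its $da$ images one at a time. Each is uniform among at least $n/2$ values, so it repeats an earlier image with probability at most $2da/n$. Put $x=32da/n\le1/2$. The probability of more than $da/4$ repetitions is at most $2^{da}(2da/n)^{da/4}=x^{da/4}$.

There are at most $(ent/a)^a=(32e\,dt/x)^a$ sets of size $a$. Hence some set fails with probability at most $\sum_{a\ge1}4^{-a}<1$. ∎

All machines compute the same such family locally. A node is *critical* for a set $X$ of machines if at least $d/2$ of its homes lie in $X$. Let $\operatorname{crit}(X)$ be the set of these nodes, and let $\beta=2^{-11}$.

**Claim 3.3.** *(a) If $|X|\le3\beta n$, then $|\operatorname{crit}(X)|\le4|X|/d\le\kappa$. (b) If $|A|\le\kappa$ and $A\cap\operatorname{crit}(X)=\emptyset$, then the nodes of $A$ can be matched to distinct homes outside $X$.*

**Proof.** (a) Otherwise there is $A\subseteq\operatorname{crit}(X)$ of size $\lfloor4|X|/d\rfloor+1\le12\beta n/d+1\le\kappa$. Then $\frac34d|A|\le|\Gamma(A)|\le|X|+\frac12d|A|$, which contradicts $|A|>4|X|/d$.

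(b) Every $A'\subseteq A$ satisfies $|\Gamma(A')\setminus X|\ge\frac34d|A'|-\frac12d|A'|\ge|A'|$, so Hall's theorem applies. ∎

A *pinning* for a set $B$ of machines consists of a set $P$ of at most $\beta n$ nodes and an injective map $\varphi$ on $P$, with $\varphi(v)\in\Gamma(v)$, such that
$$\operatorname{crit}(B\cup\varphi(P))\subseteq P.$$
In the algorithm, $B$ is the set of lagging machines. When $B$ changes, we must update the pinning without moving any node that stays pinned, because its other homes may be out of date.

**Lemma 3.4** (Updating a pinning). *Let $(P,\varphi)$ be a pinning for $B$, let $X=B\cup\varphi(P)$, and let $|B'|\le\beta n$. There is a pinning $(P',\varphi')$ for $B'$ such that $\varphi'=\varphi$ on $P'\cap P$, and $\varphi'(v)\notin X$ for $v\in P'\setminus P$.*

**Proof.** Start with $P'=\emptyset$. While some $v\notin P'$ is critical for $B'\cup\varphi'(P')$, add it to $P'$ as follows. We maintain $|P'|\le8\beta n/d$, so right after an addition $|P'|\le\min\{\kappa,2\beta n\}$.

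If $v\in P$, set $\varphi'(v)=\varphi(v)$. If $v\notin P$, note that no node of $P'\setminus P$ is critical for $X$. By Claim 3.3(b), this set, including $v$, can be matched to homes outside $X$. We extend the present matching to $v$ along an augmenting path.

In both cases $\varphi'$ stays injective and its image only grows. Thus $P'\subseteq\operatorname{crit}(B'\cup\varphi'(P'))$ continues to hold. Claim 3.3(a) gives $|P'|\le4(\beta n+|P'|)/d$. As $d\ge8$, this restores $|P'|\le8\beta n/d\le\beta n$. When the process stops, $(P',\varphi')$ is the required pinning. ∎

**Proof of Theorem 3.1.**

**The Algorithm.** First, each input is sent to all homes of its node.

Every machine $p$ has a first-in-first-out queue, which is stored across the network: the $x$-th word ever appended to it is kept by $p_{x\bmod n}$. Thus $p$ can fetch its next $n$ words in $O(1)$ rounds. To append words, each machine tells $p$ how many it has for this queue, and $p$ replies with a range of positions.

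Round $r$ of all jobs is simulated in epoch $r$. At the start of an epoch, the following invariant holds.

> The set $B$ of machines with nonempty queues has size at most $\beta n$. It is globally known, as is a pinning $(P,\varphi)$ for $B$. A machine outside $B$ is current for every node of which it is a home, and $\varphi(v)$ is current for each $v\in P$.

Initially $B=P=\emptyset$. With $X=B\cup\varphi(P)$, an epoch has four parts.

*Choosing speakers.* Each machine $p\notin X$ broadcasts the total number $\sigma_p$ of messages sent in round $r$ by the nodes of which it is a home. Let $Y$ be the set of those $p$ with $\sigma_p>\sum_q\sigma_q/(\beta n)$, so that $|Y|\le\beta n$.

The *speaker* of $v\in P$ is $\varphi(v)$. The speaker of any other node is its first home outside $X\cup Y$, if one exists. The remaining nodes are critical for $X\cup Y$ but not for $X$. By Claim 3.3, they can be matched to distinct homes outside $X$, which become their speakers. All machines compute the same assignment.

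*Sending.* The speakers generate the messages of round $r$. Using prefix sums, they spread them so that each machine holds at most $\lceil m^r/n\rceil$ messages. The holder of a message for $v$ appends it to the queue of every home of $v$.

*Draining.* Every machine fetches $n$ words from its queue, or all of them if there are fewer. This is repeated until the set $B'$ of machines with nonempty queues has size at most $\beta n$.

*Repinning.* All machines compute the same pinning $(P',\varphi')$ by Lemma 3.4. For every $v\in P'$, the holders send the round-$r$ messages for $v$ directly to $\varphi'(v)$.

Once the speakers report that all nodes have halted, they send the output of each $v_{i,j}$ to $p_i$.

**Correctness.** Each speaker is current for its node by the invariant. After draining, the machines outside $B'$ are current for all their nodes. For $v\in P'$, the machine $\varphi'(v)$ either equals $\varphi(v)$ or lies outside $X$. It was therefore current when the epoch began, and it has received all new messages for $v$. The invariant is preserved.

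**Round Complexity.** Moving the inputs and outputs takes $O(1+dMt/n)$ rounds by Claim 2.1.

In epoch $r$ we have $\sum_q\sigma_q\le dm^r$, and a machine in $X\cup Y$ speaks for at most one node. So every machine generates at most $dm^r/(\beta n)+n$ messages. During the appending, every machine sends and stores at most $dm^r/n+n$ words. During repinning, every machine receives at most $n$ words, since $\varphi'$ is injective. Apart from draining, the epoch thus takes $O(1+dm^r/n^2)$ rounds.

In each draining iteration except the last one of an epoch, more than $\beta n$ machines fetch $n$ words each. At most $dn^2\cdot\mathsf{GC}$ words are ever queued, so there are at most $d\cdot\mathsf{GC}/\beta$ such iterations. The total is $O(d(\mathsf{GC}+Mt/n)+\mathsf{dilation})$. ∎

## 4 Randomized Scheduling

**Theorem 4.1.** *Let $2\le\gamma\le\sqrt{\log\log n}$. Any $t=\operatorname{poly}n$ I/O efficient jobs, deterministic or randomized, can be scheduled by a randomized algorithm that is always correct and, w.h.p., takes $O(t+\gamma\cdot\mathsf{GC}+\mathsf{dilation}\cdot\log\log n/\log\gamma)$ rounds.*

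If $t>n$, machine $p_{j\bmod n}$ collects the input of job $j$, runs the job locally and returns the outputs. This takes $O(t)$ rounds by Claim 2.1. From now on $t\le n$. Set
$$b=\Big\lceil\frac{4\log\log n}{\log\gamma}\Big\rceil,\qquad L=12b,\qquad \mu=\frac{L}{4\gamma},\qquad \delta=\Big\lceil\frac n{\log n}\Big\rceil,\qquad K=\lceil\log^2n\rceil .$$
Then $b\ge4\gamma$, $1\le\mu\le L$ and $\gamma^b\ge\log^4n$, and $b$ tends to infinity with $n$.

Section 4.1 gives a procedure that keeps a growing *log* of each node available at one of two copies. Section 4.2 contains the probabilistic core of its analysis. Section 4.3 uses the procedure to run the jobs.

### 4.1 Maintaining Logs at Two Homes

Each machine plays two *servers*, one on side 0 and one on side 1. For every job and side, an independent uniform permutation assigns the nodes of the job to the servers of that side. Machine $p_j$ draws the two permutations of job $j$ and sends their $i$-th values to $p_i$, which broadcasts them. This takes $O(t)$ rounds in total.

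Each node $v$ now has two *homes* $h_0(v)$ and $h_1(v)$, and each server is a home of exactly $t\le n$ nodes. Consequently, for all nodes $v_{i,j}$ at once, $p_i$ and the two homes can exchange $O(1)$ words in $O(1)$ rounds.

Words that wait to be read are kept in a hashed shared memory, as in [MV84]. An *address* is a string of $O(\log n)$ bits. Each machine broadcasts one coefficient of a random polynomial of degree less than $n$, over a field of characteristic 2 that contains all addresses. The first $\lfloor\log n\rfloor$ bits of the value at an address name the machine that stores it. An address that was never written holds a *blank* word.

**Claim 4.2** (Shared memory). *Suppose that each machine accesses at most $X$ addresses, each address is accessed by at most two machines, and the accesses are independent of the polynomial. With probability at least $1-n2^{-n}$, they take $O(\lceil X/n\rceil)$ rounds.*

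**Proof.** Assume $X\ge n$. The number $Z$ of accessed addresses at a given machine is a sum of $n$-wise independent indicators, with mean at most $\nu=2X$. Therefore
$$\Pr[Z\ge3\nu]\le \mathrm E\tbinom Zn\Big/\tbinom{3\nu}n\le\nu^n/(2\nu)^n=2^{-n}.$$
Take a union bound over the machines and apply Claim 2.1. ∎

**The Algorithm.** The procedure runs in *steps*. In each step, the log of every node grows by an *update* of at most $n$ words, possibly empty, and all updates together have at most $\mu n^2$ words. The words of an update are in the shared memory, and both homes know their addresses. One home of each node is its *owner*, initially $h_0(v)$. After every step, the owner must have read the whole log.

Each node has a first-in-first-out *slow list*, tracked by both homes, and each server has a priority *queue*. Both hold only the addresses of words. A step is given by Algorithm 1.

> **Algorithm 1: One step.**
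>
> 1. **Slow reading.** Append each update to its node's slow list. Remove the first $\delta$ words of each list, or all if there are fewer, and let both homes read them. A node is *open* in this step if its list is still nonempty.
> 2. **Queueing.** Each server deletes from its queue all words of nodes that are not open. It inserts the updates of its open nodes, at *level* 1.
> 3. **Promotion.** For $k=1,\dots,b$, do the following. Call a server *$k$-busy* if its queue has more than $Ln$ words of level at least $k$. If $k<b$, consider each update inserted in this step that has level $k$, say that of $v$ at $h_z(v)$. Raise it to level $k+1$ if some open node $v'\ne v$ has $h_{1-z}(v')=h_{1-z}(v)$ and $h_z(v')$ is $k$-busy.
> 4. **Fast reading.** Each server reads and removes $Ln$ words of highest level from its queue, or all if there are fewer. Ties are broken by a fixed order.
> 5. **Ownership.** Let $w$ be the owner of $v$, and let $u$ be its other home. If the queue of $u$ has no word of $v$, then $u$ becomes the owner. Otherwise $w$ remains the owner and reads the present update of $v$.

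Whenever more than $\mu n\log n$ nodes are open in a step, we insert an *idle* step after it, in which all updates are empty.

The purpose of promotion is as follows. A server that falls behind on $v$ leaves the other home $w$ in charge of $v$. It is allowed to do so at level $k$ only if no other node may be burdening $w$ at that level.

**Correctness.** A word of $v$ that is absent from the queue of a home $u$ has been read by $u$. Indeed, either it was removed in line 4, or it was deleted or never inserted in line 2. In the latter cases $v$ was not open, so the word had already been read in line 1. Line 5 therefore ensures, by induction, that the owner has read the whole log.

For the rest of Sections 4.1 and 4.2, fix a sequence of $\operatorname{poly}n$ non-idle steps whose update sizes do not depend on $h_0$ and $h_1$. The slow lists, the open nodes and the idle steps are then fixed as well.

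**Lemma 4.3** (The slow lists). *There are at most as many idle steps as non-idle steps. W.h.p., in every step, each server reads $O(\mu n)$ words in line 1 and is a home of at most $K$ open nodes.*

**Proof.** A step removes $\delta$ words from the list of each open node. So the step before an idle step removes more than $\mu n^2$ words. A non-idle step adds at most $\mu n^2$ words, and the first statement follows.

A node becomes open only through an update of more than $\delta$ words, and a step has at most $\mu n\log n$ such updates. Before a non-idle step at most $\mu n\log n$ nodes are open. Hence no step has more than $2\mu n\log n$ open nodes. It follows that line 1 removes at most $2\mu n\log n\cdot\delta+\mu n^2\le5\mu n^2$ words in total.

A server is the home of one uniform node of each job, independently across jobs. Its load in line 1 is thus a sum of independent variables in $[0,\delta]$, with mean at most $5\mu n=\Omega(\delta\log n)$. Its number of open nodes is a sum of independent indicators, with mean at most $2\mu\log n\le K/2$. Claim 2.2(a) and a union bound finish the proof. ∎

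**Lemma 4.4** (One node per level). *If no server is ever $b$-busy, then in every step each server reads at most $(b-1)n$ words in line 5.*

**Proof.** If a word of level $k$ is in a queue at the end of a step, then in that step its node was open and its server was $k$-busy. In particular $k<b$.

Fix a server $w$ on side $1-z$ and a level $k<b$. Suppose that, at the end of some step, two nodes $v\ne v'$ of $w$ both have a word of level $k$ in the queues of their homes on side $z$. Say that the word of $v$ was inserted in step $s$, and that of $v'$ no later. Levels do not change after the step of insertion, so the word of $v'$ was queued at level $k$ at the end of step $s$. Thus $v'$ was open and $h_z(v')$ was $k$-busy in step $s$. But then line 3 raised the word of $v$ above level $k$, a contradiction.

So at most $b-1$ nodes of $w$ have a word queued at their other home. Only their updates are read by $w$ in line 5. ∎

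### 4.2 Bounding the Levels

A server can be busy because of words inserted long ago. A union bound over their insertion times would cost a polynomial factor for every vertex of a witness tree. We avoid this cost by sampling the witness at random, so that the number of choices for a word is offset by the small probability of drawing it.

**Lemma 4.5.** *W.h.p., no server is $b$-busy in any step.*

**Proof.** By symmetry, consider side 0 and write $h=h_0$. By Lemma 4.3, we may fix $h_1$ such that no server of side 1 ever has more than $K$ open nodes. Two distinct nodes are *rivals* in a step if both are open and they share their home on side 1. This relation is now fixed, each node has at most $K$ rivals per step, and the queues of side 0 are determined by $h$. We identify a word by its node, its step and its position in the update. Let $T=\operatorname{poly}n$ be the number of steps.

*Windows.* A *window* is an interval of steps whose length is a power of two smaller than $2T$. It may begin before the first step. At most $\lambda=O(\log n)$ windows end at a given step. The updates in a window $I$ have at most $\mu n^2|I|$ words, and at most $n|I|$ of these belong to any one node.

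Suppose that $u$ is $k$-busy in step $s$. Consider the maximal run of steps ending at $s$ in which $u$ is $k$-busy. Before this run, the queue of $u$ has no word of level at least $k$, and each step of the run removes $Ln$ such words. Rounding the length of the run up to a power of two gives a window $I$, ending at $s$, with the following property:

$(*)$ At least $Ln|I|/2$ words enter the queue of $u$ during $I$ and reach level at least $k$.

*The exploration.* Let $c$ be a constant positive integer. Since $n$ is large, $b\ge2c$. If some server is $b$-busy in some step, we grow a random tree. Its vertices are triples $(u,s,k)$ such that $u$ is $k$-busy in step $s$, and different vertices have different servers. The root is the first such triple with $k=b$. During the process, some nodes are marked as *seen*.

When a vertex is created, we record its shortest window satisfying $(*)$ and make $b$ *draws* at it. A draw picks a uniform word among the words in $(*)$ whose nodes are not yet seen, and marks that word's node as seen.

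In breadth-first order, each vertex with $k\ge2$ then makes $b$ *moves*. A move starts with one more draw at the vertex, which yields a word of a node $v$ from a step $s'$. This word was raised from level $k-1$ to level $k$. Hence $v$ has a rival $v'$ in step $s'$ such that $h(v')$ is $(k-1)$-busy in that step. We take the first such $v'$ and mark it as seen. If $h(v')$ already occurs in the tree, the move is a *collision*. Otherwise it is a *success*, and we create the child $(h(v'),s',k-1)$. The side-0 home of every seen node occurs in the tree, so in a success $v'$ was not seen before.

We stop after $K$ successes or $c$ collisions. One of the two must happen. With fewer than $c$ collisions, every vertex with $k\ge2$ would get at least $b/2$ children, which gives at least $(b/2)^{b-1}\ge\gamma^{b-1}\ge K$ successes.

A server of the tree is the home of at most $2b+1+c\le3b$ seen nodes. Hence at most $3b(K+1)$ nodes are ever seen. Moreover, the number of candidates in a draw with window $I$ is at least
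$$Ln|I|/2-3bn|I|=Ln|I|/4.$$

*Weights.* The *transcript* of the exploration lists, in order, the root, the windows, the drawn words, and the chosen rivals with their homes. Define its *weight* as the product of a factor $4/(Ln|I|)$ for each draw with window $I$, and a factor $1/n$ for each seen node.

A transcript with $y$ seen nodes prescribes $h$ on these nodes. The permutations agree with it with probability at most $(n-y)^{-y}\le2n^{-y}$, since $y^2\le n/2$. Given such an $h$, each listed draw has conditional probability at most $4/(Ln|I|)$. So the probability of a transcript is at most twice its weight.

Fix a prefix of a transcript. It determines the tree so far, the seen nodes and the vertex that acts next. We sum the weight factors over all possibilities for the next action.

- A draw contributes at most $\mu n^2|I|\cdot\frac4{Ln|I|}\cdot\frac1n=1/\gamma$.
- The window and the first $b$ draws of a new vertex contribute at most $\lambda\gamma^{-b}\le1$.
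- A success consists of a draw, one of at most $K$ rivals, one of $n$ homes with factor $1/n$, and a new vertex. It contributes at most $K\lambda\gamma^{-b}\le K\lambda/\log^4n\le1/4$.
- A collision with a previously unseen rival has at most $K+1$ choices for the home. It contributes at most $K(K+1)/n$.
- In a collision with a previously seen rival $v'$, there are at most $3b(K+1)$ choices for $v'$. The drawn word belongs to a rival of $v'$ in the word's step, which leaves at most $Kn|I|$ choices for it. The contribution is at most $3b(K+1)\cdot Kn|I|\cdot\frac4{Ln^2|I|}=K(K+1)/n$.

Let $\eta=2K(K+1)/n$. The *pattern* of a transcript is its sequence of successes and collisions. There are at most $nT$ roots. So the transcripts with a given pattern, having $x$ successes and $x'$ collisions, have total weight at most
$$nT\cdot4^{-x}\eta^{x'}\le nT\cdot2^{-(x+x')}\max\{2^{-K},(2\eta)^c\},$$
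where we used that $x=K$ or $x'=c$. By the stopping rule, no pattern is a proper prefix of another, so the numbers $2^{-(x+x')}$ sum to at most 1.

A transcript is produced whenever some server of side 0 is $b$-busy. This event therefore has probability at most $2nT\max\{2^{-K},(2\eta)^c\}$. For a suitable $c$, this is below any given inverse polynomial. ∎

**Lemma 4.6** (Cost of a step). *W.h.p., in every step each server reads $O(bn)$ words, and the step takes $O(b)$ rounds.*

**Proof.** By Lemmas 4.3–4.5, a server reads $O(\mu n)+Ln+(b-1)n=O(bn)$ words. The addresses that it reads do not depend on the hash polynomial, so Claim 4.2 bounds the reading time by $O(b)$ rounds.

In each iteration of line 3, the servers broadcast whether they are $k$-busy. Then $h_{1-z}(v)$, which knows its own open nodes, tells $h_z(v)$ whether the condition for promoting $v$ holds. This takes $O(1)$ rounds. The same is true of counting the open nodes and of transferring ownership. ∎

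### 4.3 Running the Jobs

Two points remain. Outgoing messages must also be balanced, and the two homes of a randomized node do not share its random bits.

**Proof of Theorem 4.1.**

**The Algorithm.** After choosing the homes and the hash polynomial, we send each input to both homes of its node.

A *pass* appends one update of at most $n$ words to every log. Machine $p_i$ learns the update sizes of the nodes $v_{i,j}$, and one broadcast gives the prefix sums of all sizes in the order of $(i,j)$. A node preceded by $x$ words receives its update in the non-idle step number $\lfloor2x/(\mu n^2)\rfloor$ of the pass. Each step then has at most $\mu n^2/2+n\le\mu n^2$ words. A pass with $m$ words has at most $1+2m/(\mu n^2)$ non-idle steps. The address of a word consists of its node, its pass and its position in the update.

Round $r$ of the jobs is simulated as follows.

*Announcing.* The owner of each node $v=v_{i,j}$ determines whether $v$ halts, and the number $\sigma_v$ of messages that it sends. It reports both to $p_i$ and to the other home.

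*Sending.* We run a pass in which the update of $v$ consists of $\sigma_v$ blank words. At the end of the step that contains this update, the server that then owns $v$ generates the messages of $v$. This server has read all $\sigma_v$ blank words within that step. So no server generates more messages in a step than the number of words it has just read.

Each message is then written to the shared memory twice, once for its sender and once for its recipient. The position among the sender's messages is known. To find the position among the recipient's messages, we split the messages of the step into batches with at most $n$ per machine. We pad each batch and sort it by recipient using Claim 2.1(b). The messages for $v_{i,j}$ then lie on at most two machines. These report their counts to $p_i$ and obtain the next unused positions. As $t\le n$, a batch takes $O(1)$ rounds.

*Recording.* A second pass appends to each log the messages that its node has sent. A third pass appends the messages that it has received.

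When all nodes have halted, the owner of each $v_{i,j}$ determines its output and sends it to $p_i$. Every routing operation is run for as long as it needs, so unlucky random choices affect only the running time.

**Correctness.** An owner knows the *view* of its node, which consists of the input, the announcements, and all messages sent and received. For deterministic jobs this suffices.

For randomized jobs, the owner samples each announcement, set of messages and output from its conditional distribution given the view. The event that all nodes have given views is an intersection of events, one for each node, each depending only on that node's random bits and specified by its view. So, conditioned on the views, the bits of different nodes remain independent, and the distribution of a node's bits depends only on its own view.

Each action is sampled by exactly one server. Thus, for every value of the permutations and the hash polynomial, the simulated execution has the distribution of a standalone run. In particular, it is independent of these random choices.

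**Round Complexity.** By this independence, we may condition on the execution of the jobs. This fixes all update sizes, so Lemmas 4.3 and 4.6 apply.

Each of the three passes of round $r$ has $m^r$ words. Hence there are $O(\mathsf{GC}/\mu+\mathsf{dilation})$ steps, including the idle ones. W.h.p., each step takes $O(b)$ rounds, and each server generates $O(bn)$ messages in it. Sorting and writing these messages takes another $O(b)$ rounds. The setup, the inputs and the outputs take $O(t)$ rounds. Since $b/\mu=\gamma/3$, the total is $O(t+\gamma\cdot\mathsf{GC}+b\cdot\mathsf{dilation})$. ∎

## 5 A Lower Bound for Deterministic Scheduling

A *black-box scheduler* obeys the following rules.

- Input words and messages of the jobs are indivisible. They may be stored, copied and forwarded, and a machine receives at most $n$ of them per round. All other information is shared for free.
- A machine *hosts* a node if it holds the node's input and all messages sent to it so far.
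- At the start of a round, the scheduler may *advance*, once each, any jobs whose nodes are all hosted. Only then does it learn who sends to whom in the next round of these jobs.
- A machine that holds the whole input of a node obtains, for free, all messages that this node has sent.

The scheduler must advance every job through all its rounds. It may run the jobs at different speeds and create new copies at any time. It is *deterministic* if its actions depend only on what it has learned. Up to constant factors, the algorithm of Section 3 is such a scheduler, and that of Section 4 is a randomized one.

**Theorem 5.1.** *There is a constant $c_0$ such that, for $t\ge c_0$ and $n\ge t^{c_0\log\log t}$, every deterministic black-box scheduler needs $\Omega\big((t+\mathsf{GC}+\mathsf{dilation})\log t\big)$ rounds on some set of $t$ deterministic I/O efficient jobs.*

Let $C=\lfloor(\log t)/23\rfloor$, $H=\lceil\log_8C\rceil$ and $g=\lceil n/t\rceil$. For $0\le k\le H$, define
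$$\Delta_k=t^{3(H-k+1)},\qquad d_k=C2^{-k},\qquad u_0=n,\qquad u_{k+1}=u_k2^{-10d_k-2}.$$
Let $T=\Delta_0=t^{O(\log\log t)}$, and choose $c_0$ so that $n\ge t^3T^2$. For $k\le H$ we have $u_k\ge n2^{-20C-2H}\ge n2^{-22C}\ge2n/t\ge g$.

Every node has $n$ input words. At each advance, an adversary *hits* $g$ nodes of the job, meaning that all $n$ nodes of the job send a message to each of them. During the first $T$ rounds, a machine holds at most $t+T\le n/2$ whole inputs. To host a node in this period, it must therefore have *received* at least $n/2$ messages of every hit on that node.

The adversary confines its hits to nodes whose usable copies lie in ever smaller sets of machines. A *trap of depth $k$* consists of:

- an interval $W$ of $\Delta_k$ rounds among the first $T$;
- a set $S$ of at most $8^{-k}n$ machines;
- a set of jobs, and for each such job $j$ a set $U_j$ of at least $u_k$ of its nodes.

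We require that, whatever happens during $W$, no machine outside $S$ hosts a node of any $U_j$ during $W$. A job may leave the trap at an arbitrary moment, and it does not return.

**Lemma 5.2.** *In a trap of depth $k$, the adversary can choose the hits so that the jobs make at most $\rho_kt\Delta_k$ advances while in the trap, where*
$$\rho_H=\frac3C,\qquad \rho_k=\frac{\rho_{k+1}+2/t+64\cdot2^{-k}/C}{1-2^{-k-2}}\quad\text{for }k<H.$$

**Proof.** We use downward induction on $k$. All hits of job $j$ go to $U_j$.

For $k=H$, any such hits will do. Between two advances of a job, the machines of $S$ must receive at least $gn/2$ messages of the earlier advance. They receive at most $|S|n\Delta_H$ words during $W$. So the number of advances is at most $t+2|S|\Delta_H/g\le3t\Delta_H/C$.

*The strategy for $k<H$.* Put $\epsilon=2^{-k-3}$ and $R=\Delta_k/t$. Divide the advances of each job into *cycles*, each made of $R$ *loading* advances followed by $R/\epsilon$ further advances. The loading advances hit the nodes of $U_j$ in cyclic order. Each node thereby gets at least $w_j=\lfloor Rg/|U_j|\rfloor$ hits, where
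$$w_j\ge4\Delta_{k+1}\qquad\text{and}\qquad w_j|U_j|\ge Rg/2.$$

Cut $W$ into subintervals of length $\Delta_{k+1}$. At the start of a subinterval, consider the jobs that have completed the loading of their present cycle. For such a job $j$ and $v\in U_j$, let $G(v)$ be the set of machines in $S$ that have received at least $w_jn/4$ of the messages sent to $v$ in this loading. A host of $v$ needs $w_jn/2$ of these messages, and a machine receives at most $w_jn/4$ words in the subinterval. So only machines of $G(v)$ can host $v$ during the subinterval. Call the job *loose* if $\sum_{v\in U_j}|G(v)|>d_k|U_j|$, and *caught* otherwise.

We claim that there is $S'\subseteq S$ with $|S'|\le|S|/8$ such that each caught job has at least $u_{k+1}$ nodes $v\in U_j$ with $G(v)\subseteq S'$. Include each machine of $S$ independently with probability $1/32$. By Markov's inequality, the size bound fails with probability at most $1/4$.

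In a caught job, at least half of the nodes of $U_j$ have $|G(v)|\le2d_k$. So the expected number of nodes with $G(v)\subseteq S'$ is at least $u_k2^{-10d_k-1}=2u_{k+1}$. A machine lies in at most $T$ sets $G(v)$, since each costs it at least $n$ received words. By Claim 2.2(b), the job has fewer than $u_{k+1}$ such nodes with probability at most $e^{-2n/(t^2T^2)}\le e^{-2t}$. Since $1/4+te^{-2t}<1$, the claim follows.

The subinterval, the set $S'$ and the caught jobs form a trap of depth $k+1$, in which the adversary plays by induction. A job leaves this inner trap when its cycle ends or when it leaves the outer trap. The remaining non-loading advances hit arbitrary nodes of $U_j$.

*Counting advances.* Let $A$ be the number of advances in the outer trap. They are of four kinds.

1. *Loading advances.* There are at most $\epsilon A+tR$.
2. *Other advances of a cycle, made in the subinterval in which its loading ends.* There are at most $\Delta_{k+1}\le R$ per completed loading, so again at most $\epsilon A+tR$.
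3. *Advances in inner traps.* There are at most $\rho_{k+1}t\Delta_k$.
4. *The remaining advances.* These belong to cycles in which the job is loose at some point. For each such cycle, machines of $S$ have received at least $d_k|U_j|w_jn/4\ge d_kRgn/8$ words of its loading. They receive at most $8^{-k}n^2\Delta_k$ words during $W$. So there are at most $8^{1-k}t\Delta_k/(d_kR)$ such cycles. At $R/\epsilon$ advances per cycle, they contribute at most $64\cdot2^{-k}t\Delta_k/C$.

Summing gives $(1-2\epsilon)A\le(\rho_{k+1}+2/t+64\cdot2^{-k}/C)\,t\Delta_k$, as required. ∎

**Proof of Theorem 5.1.** The first $T$ rounds, with all machines and all nodes, form a trap of depth 0. Since $\prod_{k\ge0}(1-2^{-k-2})\ge1/2$, we have
$$3/C\le\rho_0\le2\,(3/C+2H/t+128/C)=O(1/\log t).$$
Let every job have $D=\lfloor\rho_0T\rfloor+1$ rounds of hits, after which it leaves all traps. By Lemma 5.2, the scheduler cannot make all $tD$ advances in $T$ rounds.

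Choose the outstanding hits arbitrarily, and write all hits into the protocols. A deterministic black-box scheduler behaves on these fixed jobs exactly as it did against the adversary. The jobs satisfy $t\le D$, $\mathsf{dilation}=\Theta(D)$ and $\mathsf{GC}=tDg/n\le2D$, while $T=\Omega(D\log t)$. ∎

## 6 Applications: MIS and Pointer Jumping

We use two facts from [CMP21, Section 5]. Both concern protocols in which a node may send and receive up to $n$ messages per round, which our theorems allow.

First, the MIS protocol of [GGK+18] uses $O(\log\log\Delta)$ rounds and $O(n^2)$ messages w.h.p., on graphs of maximum degree $\Delta$. Second, in $P$-pointer jumping each node holds a permutation of $[P]$, and one node must evaluate their composition at a given point. For $P\le n$, this has a deterministic protocol with $O(\log n)$ rounds and $O(Pn)$ messages.

**Corollary 6.1.** *Let $t=\operatorname{poly}n$ and $P\le n$. W.h.p., $t$ instances of MIS can be solved in $O(t+\log\log\Delta\cdot\log\log n)$ rounds, and $t$ instances of $P$-pointer jumping in $O(t+\log n\log\log n)$ rounds.*

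**Proof.** In both cases the jobs are I/O efficient and $\mathsf{GC}=O(t)$ w.h.p. Apply Theorem 4.1 with $\gamma=2$. ∎

The corresponding bounds in [CMP21] are $O(t+\log\log\Delta\cdot\log n)$ and $O(t+\log^2n)$.

## 7 Discussion

By Theorem 4.1, an I/O efficient protocol with $D$ rounds and $O(n^2)$ messages has constant amortized round complexity once $D\log\log n$ instances are run together. The bound of [CMP21] required $D\log n$ instances.

We do not prove that the randomized bound is optimal, and it remains open whether $O(t+\mathsf{GC}+\mathsf{dilation})$ rounds are achievable. Theorem 5.1 excludes this only for deterministic black-box schedulers. It does not apply to algorithms that inspect the protocols or encode their messages.

Our algorithms use the unrestricted local computation of the model, to find the expander in Section 3 and to sample the actions of randomized jobs in Section 4. For deterministic jobs, the algorithm of Section 4 adds only polynomial local work.

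## References

[ABKU99] Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. *SIAM J. Comput.*, 1999.

[AHMP87] H. Alt, T. Hagerup, K. Mehlhorn, F. Preparata. Deterministic simulation of idealized parallel computers on more realistic ones. *SIAM J. Comput.*, 1987.

[AKWZ24] K. Agrawal, W. Kuszmaul, Z. Wang, J. Zhao. Distributed load balancing in the face of reappearance dependencies. *SPAA*, 2024.

[ALM96] S. Arora, F. T. Leighton, B. Maggs. On-line algorithms for path selection in a nonblocking network. *SIAM J. Comput.*, 1996.

[BZ22] B. Bauwens, M. Zimand. Hall-type theorems for fast dynamic matching and applications. Preprint, 2022.

[CFM+98] R. Cole, A. Frieze, B. Maggs, M. Mitzenmacher, A. Richa, R. Sitaraman, E. Upfal. On balls and bins with deletions. *RANDOM*, 1998.

[CMP21] K. Censor-Hillel, Y. Maus, V. Polosukhin. Near-optimal scheduling in the congested clique. arXiv:2102.07221, 2021.

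[FFP88] P. Feldman, J. Friedman, N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.*, 1988.

[FG26] O. Fischer, R. Gelles. The task completion problem and its application to crash-resilient computation. arXiv:2605.17961, 2026.

[GGK+18] M. Ghaffari, T. Gouleakis, C. Konrad, S. Mitrović, R. Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. *PODC*, 2018.

[Gha15] M. Ghaffari. Near-optimal scheduling of distributed algorithms. *PODC*, 2015.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[KLM96] R. Karp, M. Luby, F. Meyer auf der Heide. Efficient PRAM simulation on a distributed memory machine. *Algorithmica*, 1996.

[Len13] C. Lenzen. Optimal deterministic routing and sorting on the congested clique. *PODC*, 2013.

[LMR94] F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.

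[LPPP05] Z. Lotker, B. Patt-Shamir, E. Pavlov, D. Peleg. Minimum-weight spanning tree construction in O(log log n) communication rounds. *SIAM J. Comput.*, 2005.

[McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[MSS96] F. Meyer auf der Heide, C. Scheideler, V. Stemann. Exploiting storage redundancy to speed up randomized shared memory simulations. *Theoret. Comput. Sci.*, 1996.

[MV84] K. Mehlhorn, U. Vishkin. Randomized and deterministic simulations of PRAMs by parallel machines with restricted granularity of parallel memories. *Acta Informatica*, 1984.

[UW87] E. Upfal, A. Wigderson. How to share memory in a distributed system. *J. ACM*, 1987.
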